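\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

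\title{Both Regularizers Are Needed:\\ Optimal Oracle Complexity for Adversarial Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many reinforcement learning (RL) problems an adversarial imitation learning (AIL) method must solve. \citet{zhou2026} obtained fast rates by combining KL policy regularization with an occupancy-weighted quadratic reward penalty, but their guarantee concerns a regularized objective. We prove that this pair of regularizers gives a quadratic speedup on the \emph{unregularized} imitation gap, and that neither can be dropped. With horizon $H$ and $A$ actions, an optimistic dually regularized method reaches gap $\epsilon$ after $\cO(H^2\log A/\epsilon)$ approximate RL calls, for every convex reward class and with no dependence on its size. One more logarithmic factor suffices for the last iterate. In contrast, a method that plans with linear combinations of the candidate rewards, and sees its own policies only through their approximate expected returns, needs $\Omega(H^3\log A/\epsilon^2)$ calls. This holds for any KL coefficients and any penalty built from the demonstrations alone. Without policy regularization, the number of calls must also grow with the reward class. Finally, no algorithm that works with every approximate RL oracle improves on our bound by more than a logarithmic factor, whatever rewards it submits and however many demonstrations it has.
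\end{abstract}

\section{Introduction}
Adversarial imitation learning (AIL) alternates between fitting a reward that separates the expert from the learner and solving a reinforcement learning (RL) problem for that reward. The RL step usually dominates the cost. The first analyses therefore counted RL calls. They showed that about $\epsilon^{-2}$ calls, times a factor that grows with the reward class, suffice for imitation gap $\epsilon$ \citep{abbeel2004,syed2007}.

Later methods regularize both players. The policy is penalized by entropy or by KL divergence to a reference \citep{ziebart2010}. The reward is penalized under the expert's occupancy in GAIL and IQ-Learn \citep{ho2016,garg2021}, and also under the learner's occupancy in LS-IQ \citep{alhafez2023}. \citet{zhou2026} proved that KL regularization together with the LS-IQ penalty gives a duality gap of order $1/K+1/N$ from $K$ episodes and $N$ demonstrations. As they point out, that gap belongs to the regularized game, and the rate does not carry over to the imitation gap. Regularized and unregularized methods have thus been measured on different scales.

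On a common scale, it is not clear that regularization helps. Standard acceleration for games needs a strongly convex regularizer of small range for each player. A general reward class has no such regularizer. This suggests the following question:
\begin{center}
\emph{Does regularization make the imitation gap itself converge faster,\\ and which of the regularizers are responsible?}
\end{center}

We answer it for the number of RL calls, in the worst case over MDPs and convex reward classes. Our contributions are as follows.

\vspace{.3em}\noindent\textbf{A fast rate for the unregularized gap.}
Optimistic Dually Regularized AIL makes one RL call and one regularized reward fit per round. It needs $\cO(H^2\log A/\epsilon)$ rounds, independently of the state space and the reward class (Theorem~\ref{thm:upper}, Corollary~\ref{cor:main}). The result allows unknown stochastic transitions, finite samples and inexact RL. A discounted variant returns a single Markov policy.

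\vspace{.3em}\noindent\textbf{Necessity of each regularizer.}
Methods that use only the learner's expected returns need $\Theta(H^3\log A/\epsilon^2)$ calls, even with KL regularization and unlimited computation (Theorem~\ref{thm:noreward}, Remark~\ref{rem:tight}). This covers weight decay and every expert-weighted penalty. The useful part of the reward penalty is therefore the part weighted by the \emph{learner's} occupancy. Without policy regularization, the classical class-dependent $\epsilon^{-2}$ bound is tight up to a logarithm (Theorem~\ref{thm:nopolicy}).

\vspace{.3em}\noindent\textbf{Optimality among all algorithms.}
With polynomially many episodes of its own, every algorithm needs $\widetilde\Omega(H^2/\epsilon)$ calls to a worst-case approximate oracle (Theorem~\ref{thm:all}). The algorithm may submit arbitrary rewards, inspect the returned policies, and output any policy.

\section{Related Work}
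Table~\ref{tab:rates} compares bounds on the number of RL calls.

\begin{table}[t]
\centering\small
\caption{RL calls needed for imitation gap $\epsilon$, with rewards in $[-1,1]$ and a uniform reference policy. Where $\cR_0$ appears, the reward class is the convex hull of a finite set $\cR_0$. The first and third rows translate the cited results to our setting. Definitions~\ref{def:return} and~\ref{def:zero} specify the restricted algorithm classes.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Algorithms & RL calls\\
\midrule
\citet{syed2007} & zero-temperature & $\cO(H^2\log|\cR_0|/\epsilon^2)$\\
\textbf{Theorem~\ref{thm:nopolicy}} & zero-temperature & $\widetilde\Omega(H^2\log|\cR_0|/\epsilon^2)$\\
\midrule
\citet{rakhlin2013} & return-based & $\cO(H^{3/2}\sqrt{\log A\,\log|\cR_0|}/\epsilon)$\\
Mirror ascent (Remark~\ref{rem:tight}) & return-based & $\cO(H^3\log A/\epsilon^2)$\\
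\textbf{Theorem~\ref{thm:noreward}} & return-based & $\Omega(H^3\log A/\epsilon^2)$\\
\midrule
\textbf{Corollary~\ref{cor:main}} & dually regularized & $\cO(H^2\log A/\epsilon)$\\
\textbf{Theorem~\ref{thm:all}} & all & $\widetilde\Omega(H^2/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\vspace{.3em}\noindent\textbf{Reductions from imitation to RL.}
\citet{zahavy2021} unify many reductions as no-regret dynamics with rate $T^{-1/2}$ after $T$ rounds. \citet{li2026spif} prove the same rate for regularized self-play imitation. Smoothing and optimism give rate $1/T$ with a factor that depends on the geometry of the class \citep{nesterov2005,rakhlin2013}. Theorem~\ref{thm:noreward} shows that such methods cannot remove this factor. The proximal point method of \citet{viano2022} has rate $1/T$, but each of its steps optimizes jointly over rewards and values and is not a single RL call.

\vspace{.3em}\noindent\textbf{Area convexity.}
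The mechanism behind our upper bound is due to \citet{sherman2017}. He accelerated box--simplex games by coupling an entropy on one player with a quadratic on the other, weighted by the first player's distribution. \citet{jst2019} simplified this regularizer, \citet{jt2023} removed the inner loop, and \citet{jjst2022} obtained linear convergence for regularized versions. Our starting observation is that the regularizer of \citet{zhou2026} has the same form. The box--simplex results use an explicit matrix and its entrywise absolute value. We treat an arbitrary convex class and an unknown MDP, with sampled weights and an inexact planner, through a direct potential argument. To our knowledge, the separations and the matching lower bound are new.

\section{Preliminaries}
Consider an episodic MDP with horizon $H$, fixed initial state, a finite but arbitrarily large state space $\mathcal S$, and an action set $\mathcal A$ of size $A$. The transitions are unknown. Let $\mathcal Z=[H]\times\mathcal S\times\mathcal A$. The normalized occupancy of a policy is the distribution $d^\pi(h,s,a)=\Pr_\pi(s_h=s,a_h=a)/H$. Its return under $r:\mathcal Z\to\mathbb R$ is $J_r(\pi)=H\ip{d^\pi}{r}$. We write $\norm g_d^2=\ip{d}{g^2}$. Policies may depend on the history, and a mixture is identified with the policy that has the same trajectory law.

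In \textbf{imitation learning}, the learner sees $N$ independent trajectories of an expert $\pi^E$, whose occupancy is $d^E$ and whose empirical occupancy is $\hat d^E$. It knows a compact convex class $\cR\subseteq[-1,1]^{\mathcal Z}$ with $0\in\cR$. Our criterion is the unregularized gap
\[
\Gap(\pi):=\max_{r\in\cR}\,\{J_r(\pi^E)-J_r(\pi)\}.
\]

\paragraph{KL regularized policy updates.}
Let $\KL(\pi\|\pi')$ be the divergence between trajectory laws. For a Markov reference policy $\piref$, put $L(\pi):=\KL(\pi\|\piref)$ and $J_u^\tau(\pi):=J_u(\pi)-\tau L(\pi)$. If $\piref$ is uniform, then $L(\pi)\le H\log A$ for every $\pi$.

\begin{definition}[RL oracle]
A $\zeta$-accurate RL oracle takes $u\in[-1,1]^{\mathcal Z}$ and $\tau\ge0$. It returns a Markov policy $\pi=\mathsf{RL}(u,\tau)$ with $J^\tau_u(\pi)\ge\max_{\pi'}J_u^\tau(\pi')-\zeta$. Its choice among such policies may depend on the instance and on all past data.
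\end{definition}

We count the oracle calls $T$ and the episodes $K$ that the learner runs itself. Episodes used inside the oracle are part of the cost of a call.

\begin{definition}[Covering numbers]
$\cN(\kappa)$ is the smallest size of a subset of $\cR$ that approximates every $r\in\cR$ within $\kappa$ on all triples that some policy can reach.
\end{definition}

\section{Optimistic Dually Regularized Adversarial Imitation Learning}
Algorithm~\ref{alg:main} is built around the joint regularizer
\begin{equation}\label{eq:psi}
\Psi(\pi,r):=\beta L(\pi)+\tfrac12\ip{d^\pi}{r^2},\qquad\beta:=160 .
\end{equation}
Each player maximizes its accumulated payoff minus $\Psi$, holding the other player's latest choice fixed. Old payoffs are discounted by a factor $\rho$.

\begin{algorithm}[t]
\caption{Optimistic Dually Regularized AIL}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\hat d^E$, class $\cR$, rounds $T$, batch size $n$, discount $\rho\in[4/5,1]$.
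\STATE Set $W=\sum_{k=0}^{T-1}\rho^k$, $q_t=\rho^{T-t}/W$, $r_0=U_0=0$, and $G_0\equiv0$.
\FOR{$t=1,\dots,T$}
\STATE $w_t=\rho U_{t-1}+r_{t-1}-\frac12r_{t-1}^2$.
\STATE $\pi_t=\mathsf{RL}\bigl(w_t/(2W),\ \beta H/(2W)\bigr)$.
\STATE Run $\pi_t$ for $n$ fresh episodes, and let $\hat d_t$ be their empirical occupancy.
\STATE $G_t(r)=\rho\,G_{t-1}(r)+\ip{\hat d^E-\hat d_t}{r}$.
\STATE $r_t\in\arg\max_{r\in\cR}\{G_t(r)-\frac12\ip{\hat d_t}{r^2}\}$, and $U_t=\rho U_{t-1}+r_t$.
\ENDFOR
\STATE \textbf{return} the mixture $\bar\pi=\sum_tq_t\pi_t$, or the last iterate $\pi_T$.
\end{algorithmic}
\end{algorithm}

\vspace{.3em}\noindent\textbf{Phase I: Planning with a Shaped Reward.}
The planner receives the accumulated reward, one extra copy of $r_{t-1}$ as a prediction of $r_t$, and the penalty $-\frac12r_{t-1}^2$. The call is admissible because $\norm{w_t}_\infty\le W+\frac12$. In \citet{zhou2026} the penalty is part of a zero-sum payoff, so it reaches the planner with a plus sign. Here both players pay it, and it does not accumulate over rounds.

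\vspace{.3em}\noindent\textbf{Phase II: Adversarial Reward Learning.}
The reward maximizes the accumulated difference between expert and learner returns, minus its second moment on the latest batch. Thus the reward is kept stable where the current policy goes, and it may move freely elsewhere.

\section{Theoretical Analysis}
We first give the guarantee for Algorithm~\ref{alg:main} and then the three lower bounds.

\begin{theorem}\label{thm:upper}
Let the oracle be $\zeta$-accurate and let $\delta\in(0,1)$. Put
\[
\iota=\log\frac{6T\cN(1/n)^2}{\delta},\qquad
\iota_E=\log\frac{4\cN(1/N)}\delta,\qquad
\cE=\frac{190\,\iota}n+\frac{8W\zeta}H .
\]
With probability at least $1-\delta$,
\begin{align}
\Gap(\bar\pi)&\le H\Bigl[\frac{160L(\pi^E)+1}{W}+\cE+8\sqrt{\iota_E/N}\Bigr],\label{eq:avg}\\
\Gap(\pi_T)&\le\Gap(\bar\pi)+4H\sqrt{W(\rho^T+\cE)}.\label{eq:last}
\end{align}
\end{theorem}

\begin{corollary}[Oracle complexity]\label{cor:main}
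Let $\bar L\ge\max\{1,L(\pi^E)\}$ and $\epsilon\in(0,H]$. For a uniform reference, $\bar L=1+H\log A$ is always valid. With $N=\widetilde\cO(H^2\log\cN/\epsilon^2)$ demonstrations, either choice below gives gap at most $\epsilon$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For the mixture, take $\rho=1$ and
\[
T=\cO\Bigl(\frac{H\bar L}\epsilon\Bigr),\qquad
n=\widetilde\cO\Bigl(\frac{H\log\cN}\epsilon\Bigr),\qquad
\zeta\le\frac{c\,\epsilon^2}{H\bar L}.
\]
\item[(b)] For the last iterate, take $1-\rho=\Theta(\epsilon/(H\bar L))$ and
\[
T=\cO\Bigl(\frac{H\bar L}\epsilon\log\frac{2H\bar L}\epsilon\Bigr),\qquad
n=\widetilde\cO\Bigl(\frac{H^3\bar L\log\cN}{\epsilon^3}\Bigr),\qquad
\zeta\le\frac{c\,\epsilon^4}{H^3\bar L^2}.
\]
\end{enumerate}
Here $c>0$ is universal, $\log\cN$ is taken at the scales in Theorem~\ref{thm:upper}, and $\widetilde\cO$ hides logarithms of $T$ and $1/\delta$.
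\end{corollary}

The reward class affects the sample sizes but not the number of RL calls. To show that each regularizer is needed for this, we define what an algorithm can do without it.

\begin{definition}[Return-based algorithms]\label{def:return}
A return-based algorithm submits only rewards in the linear span of $\cR$, at any temperatures. It may use the demonstrations in any way. Instead of running episodes, it makes $K$ evaluation queries. Each query names an arbitrary policy $\pi$ and returns $J_r(\pi)$ for all $r\in\cR$, up to arbitrary additive errors of size at most $\zeta$.
\end{definition}

This is the access needed to optimize $J_r(\pi^E)-J_r^\tau(\pi)-\psi(r)$ when $\psi$ does not depend on the learner. It covers feature matching, maximum-entropy inverse RL, and the objective of \citet{ho2016} with any expert-weighted $\psi$. As in the statistical query model \citep{kearns1998}, the algorithm may rely on the accuracy of its estimates but not on the pattern of their errors.

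\begin{definition}[Zero-temperature algorithms]\label{def:zero}
A zero-temperature algorithm uses only $\tau=0$. Its rewards are arbitrary pointwise functions of the members of $\cR$: it must have $u(z)=u(z')$ whenever $r(z)=r(z')$ for all $r\in\cR$. It may use demonstrations and its own episodes in any way.
\end{definition}

This allows every reward penalty and the shaping in Phase I. It excludes random perturbations of individual actions, which are a form of policy regularization.

In the next three theorems, $H\ge10$, $A\ge2$, and $\piref$ is uniform. The budgets $N$ and $K$ are arbitrary finite numbers unless stated otherwise. Algorithms may be randomized, have unlimited computation, read the returned policies in full, and output any policy. An algorithm \emph{fails} if, for some finite MDP, deterministic expert, class $\cR$ and valid oracles, its output has gap greater than $\epsilon$ with probability at least $1/2$.

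\begin{theorem}[Without the learner-weighted penalty]\label{thm:noreward}
Let $\epsilon\le H/6$ and $\zeta\ge300HA^{-H/6}$. Every return-based algorithm with
\[
T\le\frac{H^3\log A}{54\,\epsilon^2}
\]
fails. On reachable triples, the class in the hard instance has dimension at most $T+1$.
\end{theorem}

\begin{theorem}[Without policy regularization]\label{thm:nopolicy}
Let $\epsilon\le H/5$, and let $p\ge1$ be an integer with $pH^2/\epsilon^2\le A^{H/3}/4$. Every zero-temperature algorithm with
\[
T\le\frac{pH^2}{200\,\epsilon^2}
\]
fails, even for $\zeta=0$, on a class that is the convex hull of at most $(H/\epsilon)^{2p}$ rewards.
\end{theorem}

\begin{theorem}[All algorithms]\label{thm:all}
Let $\epsilon\le H/18$, $\zeta>0$, and $100(K+1)\le A^{H/3}$. Every algorithm with
\[
T\le\frac{H^2\log A}{216\,\epsilon\,\log(100A(K+1))}
\]
fails. The class in the hard instance has dimension at most a polynomial in $H$, $1/\epsilon$ and $1/\zeta$. If the oracle is not allowed to see the demonstrations, every algorithm with $T\le H/(36\epsilon)$ still fails.
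\end{theorem}

\begin{remark}[Interpretation of the separation]
The tolerance in Theorem~\ref{thm:noreward} may be exponentially small in $H$, while Corollary~\ref{cor:main} needs only a polynomially small one. For large $H$ and polynomially small $\epsilon$, the two results therefore apply to the same instance and the same oracle accuracy. Algorithm~\ref{alg:main} then uses polynomially many samples and saves a factor of order $H/\epsilon$ in RL calls. Likewise, on the instances of Theorem~\ref{thm:all} it uses polynomial $K$, so its number of calls is optimal up to a logarithm. These are worst-case statements over classes. Small classes admit better bounds, as Table~\ref{tab:rates} shows.
\end{remark}

\begin{remark}[Theorem~\ref{thm:noreward} is tight]\label{rem:tight}
Standard mirror ascent matches it. Let $V(w)=\max_\pi\{\ip{d^\pi}w-L(\pi)\}$, with maximizing occupancy $d_w$. Lemma~\ref{lem:kl} and Pinsker's inequality give $V(w+\eta r)\le V(w)+\eta\ip{d_w}r+\eta^2/2$. Set $w_1=0$ and $w_{t+1}=w_t+\eta r_t$, where $r_t$ maximizes $\ip{d^E-d_{w_t}}r$. Since $V(w_{T+1})\ge\ip{d^E}{w_{T+1}}-\bar L$, the choice $\eta=\sqrt{2\bar L/T}$ gives average gap at most $H\sqrt{2\bar L/T}$. Inexact answers and finite demonstrations add $\cO(\zeta+\sqrt{H\eta T\zeta}+H\sqrt{\iota_E/N})$.
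\end{remark}

\begin{remark}[Convex MDPs]
Lemma~\ref{lem:master} is proved with an arbitrary continuous concave function $c(r)$ in place of $\ip{\hat d^E}r$. Hence the same method minimizes $F(d)=\max_{r\in\cR}\{c(r)-\ip dr\}$, with $F(d^{\bar\pi})-F(d^\pi)\le(160L(\pi)+1)/W+\cE$ for every $\pi$. Taking $\cR$ to be the full cube covers every convex objective that is $1$-Lipschitz in $\ell_1$.
\end{remark}

\section{Proof Sketch}
Optimistic dynamics pay for the product of the two players' movements. The usual analysis measures the reward's movement in a fixed norm, and this is where the size of the class enters. We measure it in $L_2(d_t)$, where $d_t$ is the current occupancy, and we measure the policy's movement in Hellinger distance. The penalty controls the first movement and the KL term controls the second. The norm changes from round to round, and the term $-\frac12r_{t-1}^2$ makes the planner pay for this change.

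\begin{lemma}[Contracting potential, informal]
For each comparator $(\pi,r)$ there is a potential with $\Phi_0=\Psi(\pi,r)$. Up to sampling and oracle errors, it dominates the squared Hellinger distance between $d_t$ and $d^\pi$, and
\[
\Phi_t\le\rho\,\Phi_{t-1}-\Gamma_t-(1-\rho)\bigl[\Psi(\pi_t,r_t)-\Psi(\pi,r)\bigr],
\]
where $\Gamma_t$ is the unregularized duality gap of round $t$ against $(\pi,r)$.
\end{lemma}

Since $\Psi(\pi^E,r)\le\beta L(\pi^E)+\frac12$ for every class, this gives Eq.~\ref{eq:avg}. Taking the average iterate as the comparator gives Eq.~\ref{eq:last}, because $\Psi$ is jointly convex. As in \citet{zhou2026}, part of the curvature is reserved to absorb sampling error.

For Theorem~\ref{thm:noreward}, we hide a combination lock in the \emph{index} of the reward. Only the reward whose index opens the lock exposes the expert's actions. An index that matches $j$ digits gives the $j$-th of a sequence of random decoy rewards. The untested decoys have nearly equal expected returns, so each RL call uncovers only one digit. Until about $H^3\log A/\epsilon^2$ decoys are known, every linear combination of them ranks many other action sequences at least as high as the expert's. Second moments under the learner's occupancy distinguish the decoys at once.

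For Theorem~\ref{thm:all}, the expert's behavior is a chain of about $H/\epsilon$ links. The effects of consecutive links cancel in the outcome distribution, so the demonstrations reveal only the start of the chain. A reward can single out a link only after the previous link is known. Each link lies behind about $H/\log_AK$ nested decoys that random episodes cannot pass. Theorem~\ref{thm:nopolicy} follows from the fact that a mixture of few deterministic policies cannot match a diffuse outcome distribution.

\section{Conclusion}
KL regularization and a learner-weighted quadratic penalty together reduce the worst-case number of RL calls in AIL from order $\epsilon^{-2}$ to order $\epsilon^{-1}$. Neither achieves this alone, and the resulting bound is optimal up to a logarithm. Two questions remain. For oracles that cannot see the demonstrations, our bounds settle the dependence on $\epsilon$ but leave the horizon dependence between $H$ and $H^2$. We also do not know whether the last iterate needs the larger batches of Corollary~\ref{cor:main}(b).

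\appendix

\section{Additional Related Works}
\paragraph{Sample complexity and last iterates.}
\citet{li2026mb} and \citet{schlag2026} study statistical rates for AIL and inverse RL, which are complementary to the number of RL calls. Last-iterate convergence through regularization is known for entropy-regularized games \citep{cen2021} and constrained MDPs \citep{lu2026}.

\paragraph{Oracle lower bounds.}
Revealing a hidden chain one link at a time is the classical method of \citet{ny1983}. \citet{guzman2015} rule out acceleration for general smooth functions in $\ell_\infty$ geometry. Their hard functions need not be soft value functions, and their oracle has no temperature, so their result does not give Theorem~\ref{thm:noreward}. Random weak hypotheses appear in the boosting lower bound of \citet{freund1995}. Theorem~\ref{thm:nopolicy} adapts the support-size argument of \citet{klein2015}. In Euclidean geometry, stronger local oracles allow the exponent $2/3$ \citep{carmon2020}, and \citet{wu2026} give lower bounds for matrix--vector access to simplex-based games.

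\section{Properties of KL-Regularized RL}
The first lemma is standard; see \citet[Appendix B]{zhou2026} for Markov policies.

\begin{lemma}\label{lem:kl}
For $\tau>0$, the value $J^\tau_u$ has a Markov maximizer $\pi^\star$ such that $J_u^\tau(\pi^\star)-J_u^\tau(\pi)=\tau\KL(\pi\|\pi^\star)$ for every $\pi$ with $L(\pi)<\infty$.
\end{lemma}
\begin{proof}
Let $V_{H+1}=0$, $Q_h=u_h+P_hV_{h+1}$ and $V_h=\tau\log\E_{a\sim\piref_h}e^{Q_h/\tau}$, where $P_h$ is the transition operator. Define $\pi_h^\star=\piref_he^{(Q_h-V_h)/\tau}$. Under any $\pi$, the expectation of $\sum_h(Q_h-V_h)$ telescopes to $J_u(\pi)-V_1(s_1)$. Hence $\tau\KL(\pi\|\pi^\star)=V_1(s_1)-J_u^\tau(\pi)$.
\end{proof}

Let $\Hel(p,p')=\norm{\sqrt p-\sqrt{p'}}_2$. We use the standard facts $\Hel^2\le\min\{2,\KL\}$ and $\norm{p-p'}_1\le2\Hel(p,p')$. By data processing, $\Hel^2(d^\pi,d^{\pi'})\le\KL(\pi\|\pi')$.

\begin{lemma}[Change of measure]\label{lem:com}
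If $|g|\le b$ and $D=\Hel(p,p')$, then
\[
|\ip{p'-p}g|\le2D\norm g_p+bD^2,\qquad\norm g_{p'}\le\norm g_p+bD .
\]
\end{lemma}
\begin{proof}
For the first bound, write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and apply Cauchy--Schwarz. The second is the triangle inequality for $g\sqrt{p'}=g\sqrt p+g(\sqrt{p'}-\sqrt p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\paragraph{Proof conventions.}
Let $c(r)=\ip{\hat d^E}r$. The lemmas below use only that $c$ is concave. Put $\pi_0=\piref$, $w_0=r_{-1}=0$, $d_t=d^{\pi_t}$, and
\[
\Delta_t=r_t-r_{t-1},\quad p_t=\norm{\Delta_t}_{d_t},\quad\Psi_t=\Psi(\pi_t,r_t),\quad\xi=\frac{2W\zeta}H,\quad\sigma=\frac{41\iota}n.
\]
A \emph{comparator} is a pair $(\pi,r)$ with $L(\pi)<\infty$ and $r\in\cR$. For a given comparator, write $d=d^\pi$, $x_t=\norm{r_t-r}_{d_t}$, and
\[
\Gamma_t=[c(r)-\ip{d_t}r]-[c(r_t)-\ip d{r_t}],\qquad Z_t=\ip{\hat d_t-d_t}{r-r_t}.
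\]

\subsection{Main Proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Master inequality]\label{lem:master}
With probability at least $1-\delta/2$, simultaneously for all comparators,
\[
\Hel^2(d_T,d)+W\sum_tq_t\Gamma_t+(1-\rho^T)\sum_tq_t\Psi_t\le\Psi(\pi,r)+\frac1{32}\sum_tq_tx_t^2+W\cE .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Hoeffding's inequality on a $1/N$-cover shows that, with probability at least $1-\delta/2$,
\[
\sup_{r\in\cR}|\ip{\hat d^E-d^E}r|\le\sqrt{2\iota_E/N}+2/N\le4\sqrt{\iota_E/N}.
\]
Work on this event and on that of Lemma~\ref{lem:master}. Let $\bar d=\sum_tq_td_t$ and $\bar r=\sum_tq_tr_t$.

\textbf{The mixture.} We may assume $L(\pi^E)<\infty$. For the comparator $(\pi^E,r)$,
\[
\sum_tq_t\Gamma_t\ge\ip{d^E-\bar d}r-8\sqrt{\iota_E/N}.
\]
Also $\Psi_t\ge0$, $x_t^2\le4$ and $\Psi(\pi^E,r)\le\beta L(\pi^E)+\frac12$. Dividing the master inequality by $W$ and maximizing over $r$ gives Eq.~\ref{eq:avg}.

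\textbf{The last iterate.} Take the comparator $(\bar\pi,\bar r)$ and put $D_t=\Hel(d_t,\bar d)$. Concavity gives $\sum_tq_t\Gamma_t=c(\bar r)-\sum_tq_tc(r_t)\ge0$. Next,
\[
\sum_tq_tL(\pi_t)-L(\bar\pi)=\sum_tq_t\KL(\pi_t\|\bar\pi)\ge\sum_tq_tD_t^2 .
\]
Since $\sum_tq_t(r_t-\bar r)=0$, Lemma~\ref{lem:com} gives
\begin{align*}
\tfrac12\sum_tq_t\ip{d_t}{r_t^2}-\tfrac12\ip{\bar d}{\bar r^2}
&=\sum_tq_t\bigl[\tfrac12x_t^2+\ip{d_t-\bar d}{\bar r(r_t-\bar r)}\bigr]\\
&\ge\sum_tq_t\bigl[\tfrac12x_t^2-2D_tx_t-2D_t^2\bigr]
\ge\sum_tq_t\bigl[\tfrac14x_t^2-6D_t^2\bigr].
\end{align*}
Therefore
\begin{equation}\label{eq:jensen}
\sum_tq_t\Psi_t\ge\Psi(\bar\pi,\bar r)+\frac14\sum_tq_tx_t^2 .
\end{equation}
If $\rho^T\le1/2$, the master inequality now yields $D_T^2\le\rho^T\Psi(\bar\pi,\bar r)+W\cE$.

Comparing $\pi_t$ with $\piref$ in the oracle guarantee gives $\beta L(\pi_t)\le2\norm{w_t}_\infty+\xi$. Hence $\Psi_t\le4W+\cE$, and by Eq.~\ref{eq:jensen} the same bound holds for $\Psi(\bar\pi,\bar r)$. Thus $D_T^2\le4W(\rho^T+\cE)$. This also holds when $\rho^T>1/2$, because $D_T^2\le2$. Finally $\Gap(\pi_T)\le\Gap(\bar\pi)+2HD_T$, which is Eq.~\ref{eq:last}.
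\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}[Sampling error]\label{lem:conc}
With probability at least $1-\delta/2$, for all $t\in[T]$, all $f,f',r\in\cR$, and both $g\in\{f'-f,\ f(f'-f)\}$,
\begin{align}
\ip{\hat d_t-d_t}g&\le\tfrac1{32}\norm{f'-f}_{d_t}^2+\sigma,\label{eq:pair}\\
\sum_t\rho^{T-t}\bigl(Z_t-\tfrac1{16}p_t^2\bigr)&\le\tfrac1{32}\sum_tq_tx_t^2+108W\iota/n.\label{eq:noise}
\end{align}
\end{lemma}

The next two lemmas hold on this event. Define the players' objectives
\[
\cP_t(\pi')=\ip{d^{\pi'}}{w_t}-\beta L(\pi'),\qquad\cF_t(r')=G_t(r')-\tfrac12\ip{d_t}{r'^2}.
\]

\begin{lemma}[Curvature]\label{lem:curv}
For $0\le t\le T$ and every comparator $(\pi',r')$,
\begin{align*}
\cP_t(\pi')&\le\cP_t(\pi_t)-80\,\Hel^2(d^{\pi'},d_t)+2\xi,\\
\cF_t(r')&\le\cF_t(r_t)-\tfrac7{16}\norm{r'-r_t}_{d_t}^2+\sigma .
\end{align*}
\end{lemma}

For a comparator $(\pi,r)$, let $v_t=\frac12(r_t^2-r^2)$ and define
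\[
\Phi_t=\underbrace{\cP_t(\pi_t)-\cP_t(\pi)}_{\Phi^1_t}
+\underbrace{\cF_t(r_t)-\cF_t(r)}_{\Phi^2_t}
+\underbrace{\ip{d_t-d}{\Delta_t+v_{t-1}}}_{\Phi^3_t}
+\tfrac1{16}p_t^2 .
\]

\begin{lemma}[Potential]\label{lem:pot}
We have $\Phi_0=\Psi(\pi,r)$ and $\Phi_T\ge\Hel^2(d_T,d)-2\xi-\sigma$. For $0\le t<T$,
\[
\Phi_{t+1}\le\rho\Phi_t-\Gamma_{t+1}-(1-\rho)[\Psi_{t+1}-\Psi(\pi,r)]+Z_{t+1}-\tfrac1{16}p_{t+1}^2+2\xi+\sigma .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Unroll the recursion in Lemma~\ref{lem:pot}, using $(1-\rho)W=1-\rho^T$. Then apply Eq.~\ref{eq:noise} and the lower bound on $\Phi_T$. The errors total $108W\iota/n+(W+1)(2\xi+\sigma)\le W\cE$.
\end{proof}

\subsection{Proofs of the Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Condition on everything before the episodes of round $t$, and let $g$ with $|g|\le2$ be determined by then. For one episode, $Y=\frac1H\sum_hg(h,s_h,a_h)$ has mean $\ip{d_t}g$. By Jensen's inequality its second moment is at most $\norm g_{d_t}^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, every $\lambda\in(0,\frac12]$ satisfies
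\begin{equation}\label{eq:mgf}
\E\exp\bigl(n\lambda\ip{\hat d_t-d_t}g-n\lambda^2\norm g_{d_t}^2\bigr)\le1 .
\end{equation}
Fix a $1/n$-cover. We apply Markov's inequality at level $e^{-\iota}$ to at most $3T\cN(1/n)^2$ events, so the total failure probability is at most $\delta/2$.

First take $\lambda=1/32$, for each $t$, each pair in the cover and each of the two choices of $g$. Since $|g|\le|f'-f|$, this gives Eq.~\ref{eq:pair} on the cover with $32\iota/n$ in place of $\sigma$. Passing to arbitrary $f,f'$ changes $g$ by at most $4/n$ and $\norm{f'-f}_{d_t}^2$ by at most $8/n$. The total cost is below $9/n\le9\iota/n$.

Next, for each $r$ in the cover, take $g_t=\rho^{T-t}(r-r_{t-1})$ and $\lambda=1/(64W)$, and multiply Eq.~\ref{eq:mgf} over rounds by iterated conditioning. Passing to arbitrary $r$ costs at most $3W/n$. Hence
\[
\sum_t\rho^{T-t}\ip{\hat d_t-d_t}{r-r_{t-1}}\le\frac1{64}\sum_tq_t\norm{r-r_{t-1}}_{d_t}^2+\frac{67W\iota}n .
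\]
Here $\norm{r-r_{t-1}}_{d_t}^2\le2x_t^2+2p_t^2$ and $q_t\le\rho^{T-t}$. By Eq.~\ref{eq:pair}, $\ip{\hat d_t-d_t}{r_{t-1}-r_t}\le p_t^2/32+\sigma$. Adding these bounds with weights $\rho^{T-t}$ gives Eq.~\ref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
For $t=0$ both claims are immediate, because $\cP_0=-\beta L$ and $\cF_0=-\frac12\norm\cdot_{d_0}^2$. Let $t\ge1$.

The function $\cP_t$ is $2W/H$ times the objective given to the oracle. Let $\pi^\star$ be its maximizer. Lemma~\ref{lem:kl} gives $\beta\KL(\pi_t\|\pi^\star)\le\xi$ and $\cP_t(\pi')\le\cP_t(\pi_t)+\xi-\beta\KL(\pi'\|\pi^\star)$. The triangle inequality for $\Hel$ gives
\[
\tfrac12\Hel^2(d^{\pi'},d_t)\le\KL(\pi'\|\pi^\star)+\KL(\pi_t\|\pi^\star),
\]
which proves the first claim.

Since $G_t$ is concave, optimality of $r_t$ along the segment to $r'$ gives $G_t(r')-G_t(r_t)\le\ip{\hat d_t}{r_t(r'-r_t)}$. Replace $\hat d_t$ by $d_t$ using Eq.~\ref{eq:pair}. The identity $r_t(r'-r_t)=\frac12(r'^2-r_t^2)-\frac12(r'-r_t)^2$ then proves the second claim.
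\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
\textbf{Endpoints.} We have
\[
\Phi_0=\beta L(\pi)+\tfrac12\ip{d_0}{r^2}-\tfrac12\ip{d_0-d}{r^2}=\Psi(\pi,r).
\]
The function $\Delta_T+v_{T-1}$ is bounded in absolute value by $5/2$ and by $2|\Delta_T|+|r_T-r|$. With $D=\Hel(d_T,d)$, Lemmas~\ref{lem:com} and~\ref{lem:curv} give
\[
\Phi_T\ge80D^2+\tfrac7{16}x_T^2-2D(2p_T+x_T)-\tfrac52D^2+\tfrac1{16}p_T^2-2\xi-\sigma .
\]
The lower bound follows from $4Dp_T\le\frac1{16}p_T^2+64D^2$ and $2Dx_T\le\frac7{16}x_T^2+\frac{16}7D^2$.

\textbf{Recursion.} Now put $\mu=1-\rho$, $D=\Hel(d_{t+1},d_t)$ and $a=\norm{\Delta_{t+1}}_{d_t}$. The updates give
\[
w_{t+1}-\rho w_t=r_t+\rho\Delta_t-v_t+\rho v_{t-1}-\tfrac\mu2r^2 .
\]
Apply Lemma~\ref{lem:curv} at round $t$ to $(\pi_{t+1},r_{t+1})$. This yields
\begin{align*}
\Phi^1_{t+1}\le{}&\rho(\Phi^1_t-80D^2)+2\xi+\ip{d_{t+1}-d}{w_{t+1}-\rho w_t}-\mu\beta[L(\pi_{t+1})-L(\pi)],\\
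\Phi^2_{t+1}\le{}&\rho(\Phi^2_t-\tfrac7{16}a^2)+\sigma+c(r_{t+1})-c(r)-\ip{d_{t+1}}{r_{t+1}-r}+Z_{t+1}\\
&-\rho\ip{d_{t+1}-d_t}{v_{t+1}}-\mu\ip{d_{t+1}}{v_{t+1}}.
\end{align*}
The inner product in the first line combines with $\Phi^3_{t+1}$ as follows:
\begin{align*}
\ip{d_{t+1}-d}{w_{t+1}-\rho w_t}+\Phi^3_{t+1}
={}&\ip{d_{t+1}-d}{r_{t+1}-\tfrac\mu2r^2}\\
&+\rho\Phi_t^3+\rho\ip{d_{t+1}-d_t}{\Delta_t+v_{t-1}}.
\end{align*}
When we add everything, the terms of first order in the rewards sum to $-\Gamma_{t+1}$. The terms with factor $\mu$ sum to $-\mu[\Psi_{t+1}-\Psi(\pi,r)]$. Thus
\[
\sum_{i=1}^3\Phi^i_{t+1}\le\rho\sum_{i=1}^3\Phi_t^i-\Gamma_{t+1}-\mu[\Psi_{t+1}-\Psi(\pi,r)]+Z_{t+1}+2\xi+\sigma+\rho R,
\]
where
\[
R=\ip{d_{t+1}-d_t}{\Delta_t+v_{t-1}-v_{t+1}}-80D^2-\tfrac7{16}a^2 .
\]
The function in this inner product is bounded in absolute value by $5/2$ and by $2|\Delta_t|+|\Delta_{t+1}|$. By Lemma~\ref{lem:com}, the inner product is at most
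\[
4Dp_t+2Da+\tfrac52D^2\le\tfrac1{16}p_t^2+\tfrac18a^2+75D^2 .
\]
Hence $R\le\frac1{16}p_t^2-\frac5{16}a^2-5D^2$. Lemma~\ref{lem:com} also gives $p_{t+1}^2\le2a^2+8D^2$. Since $\rho\ge4/5$, we obtain $\rho R\le\frac\rho{16}p_t^2-\frac18p_{t+1}^2$. Adding $\frac1{16}p_{t+1}^2$ to both sides completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}
For (a), we have $W=T$. Take $T=\lceil644H\bar L/\epsilon\rceil$, $n\ge760H\iota/\epsilon$, $\zeta\le\epsilon/(32T)$ and $N\ge1024H^2\iota_E/\epsilon^2$. Each of the four contributions to Eq.~\ref{eq:avg} is then at most $\epsilon/4$.

For (b), let $\mu=1-\rho=\epsilon/(2576H\bar L)$ and $T=\lceil\mu^{-1}\log(128H^2/(\mu\epsilon^2))\rceil$. Then $1/(2\mu)\le W\le1/\mu$ and $W\rho^T\le\epsilon^2/(128H^2)$. The stated orders of $n$ and $\zeta$, with suitable constants, give $W\cE\le\epsilon^2/(128H^2)$. With $N\ge4096H^2\iota_E/\epsilon^2$, both terms on the right of Eq.~\ref{eq:last} are at most $\epsilon/2$. \qed

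\section{Proofs of the Lower Bounds}
\paragraph{Proof conventions.}
All three proofs use the same skeleton. Let $m=\lfloor H/2\rfloor-1\ge H/3$. The first transition draws a uniform \emph{context} $x\in[X]$, whatever the action. The next $m$ actions spell a \emph{word} $\ell\in\mathcal A^m$, while the state records $x$ and the letters so far. The process then moves to an \emph{outcome} $y$, whose law depends on $(x,\ell)$, and stays there for the remaining $H'=H-m-1\ge H/2$ steps. Only these outcome laws are unknown. Rewards in $\cR$ vanish before the outcome and afterwards depend only on $y$. Outside the word, the expert plays a fixed action.

The instance is random, and $X$ is chosen last and as large as needed. We write $o(1)$ for quantities that vanish as $X\to\infty$. By averaging, it suffices to prove failure with probability $1/2$ on the random instance.

For Theorems~\ref{thm:noreward} and~\ref{thm:all} we describe an \emph{ideal run}, whose answers depend only on a growing set of revealed variables. Let $\cG_t$ be generated by the demonstrations, all random seeds of the ideal run, and the variables revealed up to RL call $t$. The query at call $t$ is then $\cG_{t-1}$-measurable. The actual oracle gives the ideal answer whenever that answer is valid, and an exact answer otherwise. We show that, with probability at least $1/2$, the actual and ideal runs coincide and the ideal output has gap greater than $\epsilon$.

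\subsection{Proof of Theorem~\ref{thm:noreward}}

\begin{lemma}\label{lem:tail}
Let $\chi$ be uniform on $\{\pm1\}^T$ and let $\gamma\in[0,\frac12]$. For every $\theta\in\mathbb R^T$,
\[
\Pr\Bigl(\sum_j\theta_j\chi_j\ge\gamma\sum_j\theta_j\Bigr)\ge\frac{e^{-\gamma^2T}}{144}.
\]
\end{lemma}
\begin{proof}
Assume $\theta\ne0$. Let $Q$ make the $\chi_j$ independent with mean $\gamma$, and put $Y=\sum_j\theta_j(\chi_j-\gamma)$. Under $Q$, each $\chi_j-\gamma$ is centered with kurtosis $(1+3\gamma^2)/(1-\gamma^2)\le3$. Hence $\E_QY^4\le3s^4$, where $s^2=\E_QY^2$. H\"older's inequality gives $\E_Q|Y|\ge s/\sqrt3$, so $\E_QY_+\ge s/(2\sqrt3)$. By Cauchy--Schwarz, $Q(Y\ge0)\ge1/12$. A second application gives $Q(Y\ge0)^2\le(1+\gamma^2)^T\Pr(Y\ge0)$.
\end{proof}

\paragraph{The instance.}
Assume $T\ge1$. Let $\gamma=3\epsilon/H$, $\kappa=A^{-m/2}$ and $q=\lceil10T/\kappa\rceil$. The hypotheses give $\gamma\le\frac12$, $e^{-\gamma^2T}\ge\kappa$ and $\zeta\ge300H\kappa$.

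Outcomes are all vectors $y\in\{-1,0,\gamma,1\}^{[q]^T}$. For each index $k\in[q]^T$ let $r_k(y)=y_k$, and let $\cR$ be the convex hull of $0$ and the $r_k$. Draw the following independently and uniformly:
\begin{itemize}
\item a secret index $k^*\in[q]^T$;
\item an expert word $\ell^*(x)$ for each context;
\item signs $\chi_j(x,\ell)$ for all $j\in[T]$ and all pairs $(x,\ell)$.
\end{itemize}
Put $\chi_{T+1}\equiv0$. Let $\dep(k)\in\{0,\dots,T\}$ be the length of the longest common prefix of $k$ and $k^*$. The word $\ell^*(x)$ leads to the constant vector $y\equiv\gamma$. Every other word leads to the vector with entries
\[
y_k=\chi_{\dep(k)+1}(x,\ell).
\]
On reachable triples $r_k$ depends only on $\dep(k)$, which gives the dimension bound. The demonstrations reveal nothing except $\ell^*$ on at most $N$ contexts.

Let $e(\pi)$ be the probability that $\pi$ plays the expert word. The reward $r_{k^*}$ shows that
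\begin{equation}\label{eq:witness}
\Gap(\pi)\ge H'\gamma(1-e(\pi))\ge\tfrac32\epsilon\,(1-e(\pi)).
\end{equation}

\paragraph{The ideal run.}
Call $t$ reveals the digit $k_t^*$ and the table $\chi_t$. Its reward has the form $u=\sum_kc_kr_k$. Every sign vector is an outcome state, so $\sum_k|c_k|=\norm u_\infty\le1$. Put $\theta_j=\sum_{\dep(k)=j-1}c_k$ for $j\le t$, and $\theta_j=0$ for $j>t$. The ideal answer $\pi'$ is optimal, with fixed tie-breaking, when every pair $(x,\ell)$ earns the per-step outcome reward
\[
g'(x,\ell)=\sum_j\theta_j\chi_j(x,\ell).
\]

Write $\bar\chi_j(\pi)=X^{-1}\sum_{x,\ell}\pi(\ell\mid x)\chi_j(x,\ell)$. After $t$ calls, an evaluation query $\pi$ is answered at $r_k$ by $H'\bar\chi_{\dep(k)+1}(\pi)$ if $\dep(k)<t$, and by $0$ otherwise. These values are extended linearly to $\cR$. Both kinds of answers are $\cG_t$-measurable.

\paragraph{Three events.}
(i) At call $t$, let $\eta_t=\sum_{\dep(k)\ge t}|c_k|$. The digit $k_t^*$ is independent of $\cG_{t-1}$, so $\E\eta_t\le1/q$. With probability at least $0.9$, we have $\eta_t\le\kappa$ for all $t$.

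(ii) Let $\pi$ be $\cG_t$-measurable. Given $\cG_t$, the tables $\chi_j$ with $t<j\le T$ and the undemonstrated expert words are independent and uniform. Hoeffding's inequality over contexts gives, with probability $1-o(1)$,
\[
e(\pi)\le2A^{-m},\qquad|\bar\chi_j(\pi)|\le\kappa\quad\text{for all }j>t .
\]
We take a union bound over the at most $T+K+1$ returned, evaluated and output policies.

(iii) For $\theta\in\mathbb R^T$, let $n_x(\theta)$ be one plus the number of words $\ell\ne\ell^*(x)$ with $\sum_j\theta_j\chi_j(x,\ell)\ge\gamma\sum_j\theta_j$. For fixed $\theta$, these counts are i.i.d.\ over $x$ with law $1+\operatorname{Bin}(A^m-1,p)$. Lemma~\ref{lem:tail} gives $p\ge\kappa/144$. Thus $\E[1/n_x(\theta)]\le1/(A^mp)\le144\kappa$. The counts depend on $\theta$ only through a subset of $\{\pm1\}^T$, and the number of such subsets does not depend on $X$. So with probability $1-o(1)$,
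\[
\frac1X\sum_x\frac1{n_x(\theta)}\le145\kappa\qquad\text{for all }\theta .
\]

\paragraph{Validity and conclusion.}
Suppose that all three events hold. By (ii), each evaluation has error at most $H(\kappa+2e(\pi))\le5H\kappa\le\zeta$.

For RL call $t$, let $g$ be the true table of per-step outcome rewards. Let $\tilde g$ equal $g'$, except that $\tilde g(x,\ell^*(x))=\gamma\sum_j\theta_j$. Then $|g-\tilde g|\le\eta_t$, and $\tilde g$ differs from $g'$ only at expert words, by at most $2$. An optimal policy $\tilde\pi$ for $\tilde g$ draws $\ell$ with probability proportional to $\exp(H'\tilde g(x,\ell)/\tau)$, or uniformly among the maximizers if $\tau=0$. At least $n_x(\theta)$ words are as good as the expert word, so (iii) gives $e(\tilde\pi)\le145\kappa$. Since $\pi'$ is at least as good as $\tilde\pi$ under $g'$, its suboptimality under $g$ is at most
\[
2H\bigl[\eta_t+e(\tilde\pi)+e(\pi')\bigr]\le296H\kappa\le\zeta .
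\]
All ideal answers are therefore valid. The output satisfies $e(\pi)\le2A^{-m}\le1/8$, so its gap exceeds $\epsilon$ by Eq.~\ref{eq:witness}. This happens with probability at least $0.9-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:nopolicy}}
Let $q$ be the largest power of two with $q\le H^2/(25\epsilon^2)$. Then $T\le pq/4$ and $pq\le A^m/100$. The outcomes are $\bot$ and the elements of $\mathcal Y=[p]\times[q]$. Fix a $q\times q$ Hadamard matrix $\mathsf M$. Let $\cR_0$ consist of the functions that vanish at $\bot$ and equal plus or minus a row of $\mathsf M$ on each group $\{i\}\times[q]$. Then $|\cR_0|=(2q)^p\le(H/\epsilon)^{2p}$. Let $\cR$ be its convex hull.

For each context, draw an independent uniform injection $y\mapsto\ell_y(x)$ from $\mathcal Y$ into the words other than a fixed word $\ell_\bot$. The word $\ell_y(x)$ leads to $y$, and all remaining words lead to $\bot$. Take $X$ divisible by $pq$. The expert plays $\ell_{y(x)}(x)$ for a fixed balanced map $x\mapsto y(x)$, so its outcome law $\nu$ is uniform on $\mathcal Y$.

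A permitted reward is constant before the outcome and afterwards depends only on the outcome. The oracle names a best outcome $y$ and returns the policy that plays $\ell_y(x)$ in each context $x$, or $\ell_\bot$ if $y=\bot$. This answer is exact. At the end, the set $\mathcal U\subseteq\mathcal Y$ of unnamed outcomes has $\nu(\mathcal U)\ge3/4$.

Reveal the entire injection at each of the at most $N+K$ contexts seen in a demonstration or an episode. At every other context, given the run, the words of the unnamed outcomes form a uniform injection into the unused words. Any fixed word therefore leads into $\mathcal U$ with probability at most $pq/(A^m-1-T)\le1/98$. By Markov's inequality, for large $X$ the output's outcome law $\nu'$ satisfies $\nu'(\mathcal U)\le1/4$ with probability at least $0.9$.

Let $\delta_i$ be the restriction of $\nu-\nu'$ to group $i$. On the event above, $\sum_i\norm{\delta_i}_1\ge1/2$. Since $\norm{\mathsf M\delta_i}_\infty\ge\norm{\delta_i}_2\ge\norm{\delta_i}_1/\sqrt q$, the gap is
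\[
H'\sum_i\norm{\mathsf M\delta_i}_\infty\ge\frac H{4\sqrt q}>\epsilon .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:all}}
Let $M=\lfloor H/(9\epsilon)\rfloor\ge2$, $\lambda=\lceil\log_A(100(K+1))\rceil\le m$ and $B=\lfloor m/\lambda\rfloor$. Since $M-1\ge H/(36\epsilon)$ and $B\ge H/(6\lambda)$, the first hypothesis on $T$ implies $T\le(M-1)B$.

\paragraph{The instance.}
Outcomes are triples $(i,k,s)\in\{0,\dots,M\}\times[b]\times\{\pm1\}$, and $\cR$ consists of all $[-1,1]$-valued functions of the outcome. Let $v_0\equiv1$. For $1\le i<M$, draw a uniform \emph{key} $v_i\in\{\pm1\}^b$ and lists $C_{i,1},\dots,C_{i,B-1}$, each made of $c$ independent uniform elements of $[b]$. The integers $b$ and $c$ are fixed below. Define the following laws on the outcomes with first coordinate $i$:
\begin{itemize}
\item $\mathsf U_i$ is uniform.
\item For $i<M$, $\mathsf V_i^+$ is the law of $(i,k,v_i(k))$ with $k$ uniform on $[b]$.
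\item For $1\le i<M$, $\mathsf V^-_{i,j}$ is the law of $(i,k,-v_i(k))$. Here $k$ is a uniform entry of $C_{i,j}$ if $j<B$, and is uniform on $[b]$ if $j=B$. We set $\mathsf V^-_{M,j}=\mathsf U_M$.
\end{itemize}
Each context receives an independent uniform \emph{type} in $[M]$ and an independent uniform expert word $\ell^*(x)$. Cut the first $B\lambda$ letters of a word into $B$ chunks of length $\lambda$. The \emph{depth} of $(x,\ell)$ is the number of initial chunks on which $\ell$ agrees with $\ell^*(x)$. At type $i$ and depth $j$, the outcome law is
\[
P_{i,0}=\tfrac12(\mathsf U_{i-1}+\mathsf U_i),\qquad
P_{i,j}=\tfrac12(\mathsf V^+_{i-1}+\mathsf V^-_{i,j})\quad(j\ge1).
\]
Since $\mathsf V_i^++\mathsf V_{i,B}^-=2\mathsf U_i$ for $1\le i<M$, the mixture $M^{-1}\sum_iP_{i,B}$ does not depend on the keys or lists. The demonstrated contexts are distinct with probability $1-o(1)$, and we condition on this. The demonstrations are then independent of the keys, the lists, and the types and words of all other contexts.

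Let $r^*(i,k,s)=s\,v_i(k)$ for $i<M$, and $r^*(M,k,s)=0$. Its mean under $P_{i,j}$ is $\frac12$ if $i=M$ and $j\ge1$, and is $0$ otherwise. Hence
\begin{equation}\label{eq:chain}
J_{r^*}(\pi)=\tfrac12H'\,\Pr\nolimits_\pi(\text{type}=M,\ \text{depth}\ge1).
\end{equation}

\paragraph{The ideal run.}
The types of all undemonstrated contexts are revealed at the start. Write call $t$ as $t=(i-1)B+j$ with $j\in[B]$, so that $i<M$. This call reveals chunk $j$ of $\ell^*(x)$ for every undemonstrated context of type $i$. If $j<B$, it also reveals $C_{i,j}$ and the values of $v_i$ on it. If $j=B$, it reveals all of $v_i$.

Let $\cM_t$ be the following $\cG_t$-measurable model. At an undemonstrated context of type $i'$ and depth $j'$, the outcome law is
\[
P_{i',j'}\ \text{ if }i'<i,\qquad P_{i,\min\{j,j'\}}\ \text{ if }i'=i,\qquad P_{i',0}\ \text{ if }i'>i .
\]
The model $\cM_0$ uses $P_{i',0}$ for every type. In all these models, demonstrated contexts lead to $\mathsf U_0$. Call $t$ is answered by an optimal policy of $\cM_t$, with fixed tie-breaking. Episodes run after $t$ calls are simulated in $\cM_t$.

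\paragraph{The answers are valid.}
For the query at call $t$, let $\theta(y)\in[-H,H]$ be the optimal regularized value from outcome $y$ onward. It is $\cG_{t-1}$-measurable and is the same in all models. Call a law \emph{fresh} if it is $\mathsf V^+_{i'}$ with $i\le i'<M$, or $\mathsf V^-_{i',j'}$ with $i'<M$ and $(i',j')\ge(i,j)$ in lexicographic order. We claim that, with probability at least $0.9$, every fresh law $\mathsf V$ at every call satisfies
\begin{equation}\label{eq:fresh}
|\ip{\mathsf V-\mathsf U_{i'}}\theta|\le\zeta/4 .
\end{equation}
Given $\cG_{t-1}$, the key $v_{i'}$ is known on at most $Bc$ coordinates and is uniform on the others. There are two cases.
\begin{itemize}
\item If $k$ is uniform on $[b]$, the inner product has conditional mean at most $HBc/b$ in absolute value, and conditional variance at most $H^2/b$.
\item If $k$ comes from a list, the list's entries are distinct and avoid the known coordinates, except with probability $Bc^2/b$. Its $c$ outcomes can therefore be coupled with $c$ independent draws from $\mathsf U_{i'}$, with that failure probability. For independent draws, the inner product has mean $0$ and variance at most $H^2/c$.
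\end{itemize}
Choose $c$, and then $b$, polynomially large in $H$, $M$ and $1/\zeta$. Chebyshev's inequality and a union bound prove the claim.

On undemonstrated contexts, the true outcome law differs from that of $\cM_t$ in one of two ways:
\begin{align*}
&\tfrac12(\mathsf V^-_{i,j'}-\mathsf V^-_{i,j})&&\text{at type $i$ and depth }j'>j,\\
&\tfrac12(\mathsf V^+_{i'-1}-\mathsf U_{i'-1})+\tfrac12(\mathsf V^-_{i',j'}-\mathsf U_{i'})&&\text{at type $i'>i$ and depth }j'\ge1 .
\end{align*}
By Eq.~\ref{eq:fresh}, each changes the mean of $\theta$ by at most $\zeta/4$. Consider any policy that acts optimally after the outcome. For large $X$, its regularized values in the two models differ by at most $\zeta/4+2HN/X\le\zeta/2$. The ideal answer is therefore $\zeta$-optimal in the true MDP.

\paragraph{The episodes coincide.}
A simulated episode can be coupled with a real one unless its pair $(x,\ell)$ has different laws in the two models. This requires that $x$ is demonstrated, or that $\ell$ matches the first unrevealed chunk of $\ell^*(x)$. In the ideal run that chunk is uniform given $\cG_t$. The coupling thus fails with probability at most $K(N/X+A^{-\lambda})\le0.01+o(1)$.

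\paragraph{The output fails.}
For the expert, the probability in Eq.~\ref{eq:chain} is the fraction of contexts of type $M$. This is at least $3/(4M)$ with probability $1-o(1)$. No word of an undemonstrated context of type $M$ is ever revealed. For the ideal output, the same probability therefore has expectation at most $A^{-\lambda}/M+N/X\le1/(50M)$. By Markov's inequality, it is at most $1/(4M)$ with probability at least $0.92$. The gap is then at least
\[
\frac{H'}{4M}\ge\frac H{8M}>\epsilon .
\]
All the required events hold together with probability at least $0.8-o(1)$.

\paragraph{Oracles that do not see the demonstrations.}
Repeat the construction with $B=1$, so that $T\le H/(36\epsilon)\le M-1$. At call $i$, let the oracle use the true laws at \emph{all} contexts of type at most $i$, and $P_{i',0}$ at all contexts of type $i'>i$. This rule does not refer to the demonstrations. Its answer is valid by the same argument as above.

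It remains to check that the answer is $\cG_i$-measurable. At a context of type greater than $i$, the model's outcome law does not depend on the word, so the optimal policy there does not depend on the type. At a demonstrated context, the expert word is known. The demonstrated outcome and the keys $v_0,\dots,v_i$ determine whether the type is at most $i$, and if so they determine the type. The rest of the proof is unchanged. \qed

\end{document}
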